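\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Stop}{\operatorname{Stop}}
\newcommand{\False}{\operatorname{False}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inc}{\|\Gamma\|_{\mathrm{inc}}}
\newcommand{\HHEnum}{\textsc{HH-Coatom-Enum}}

\title{Horn Clauses as Hyperedges with Repeated Elements:\\
A Short Proof of the Rank-Three Representation\\ of Horn Model Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
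\maketitle

\begin{abstract}
Zhu proved that the model poset of any normalized Horn CNF is
isomorphic to the proper-model poset of a hypergraph Horn function of
rank at most three, whose hypergraph can be built in linear time.
We give a short proof of this theorem.
If a hyperedge may list an element twice, then a Horn clause is a
single hyperedge, namely its conclusion followed by its doubled
premise.
One rewriting rule shortens these hyperedges, and one splitting step
removes the repetitions.
Both steps only define new variables in terms of old ones, which gives
unique extension and preservation of inclusion at once.
The resulting hypergraph also has element frequency at most three.
Using one further gadget, we show that, unless
$\mathsf P=\mathsf{NP}$, coatoms cannot be enumerated in
output-polynomial time even for linear three-uniform hypergraphs in
which every element has frequency exactly three.
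This answers two questions of Zhu.
\end{abstract}

\section{Introduction}\label{sec:introduction}

B\'erczi, Boros, and Makino~\cite{BBM} associate with a hypergraph
$\cH\subseteq2^V$ the definite Horn CNF
\begin{equation}\label{eq:phi}
  \Phi_{\cH}
  =\bigwedge_{A\in\cH}\ \bigwedge_{v\in A}
   \bigl((A\setminus\{v\})\to v\bigr),
\end{equation}
and call the functions so represented \emph{hypergraph Horn}.
An assignment satisfies $\Phi_{\cH}$ when no hyperedge has exactly one
false element.
The false sets of the models are therefore the stopping sets of coding
theory~\cite{DiEtAl}, and the maximal proper models, or coatoms,
correspond to the minimal nonempty stopping sets.

A hyperedge treats its elements symmetrically, while a Horn clause
does not.
Nevertheless, Zhu~\cite[Theorem~3.11]{Zhu} showed that every
normalized Horn CNF $\Gamma$ can be converted in linear time into a
hypergraph of rank at most three whose proper models correspond, by
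restriction and with their inclusion order, to the models of $\Gamma$.
Kavvadias, Sideri, and Stavropoulos~\cite{KSS} had proved that maximal
Horn models admit no output-polynomial enumeration unless
$\mathsf P=\mathsf{NP}$.
With two further transformations, Zhu carried this bound over to the
coatoms of three-uniform hypergraphs of element frequency at most
three.

Zhu's proof of the representation theorem, the only one we know of,
assembles a circuit.
Five lemmas provide gadgets for equality, implication, binary
disjunction, longer disjunctions, and a root.
Five more verify that the assembled hypergraph is complete, sound,
uniquely extendable, order-preserving, and normalized of linear size.

We prove the same theorem from one elementary lemma.
The idea is to allow repeated elements in a hyperedge until the last
step.
The clause $\{a_1,\ldots,a_k\}\to b$ is violated precisely when the
list
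\[
  [\,b,\ a_1,a_1,\ \ldots,\ a_k,a_k\,]
\]
has exactly one false entry.
Thus the source formula already has the required symmetric form, up to
repetitions and length.
We repair these two defects by steps that merely give names to
conjunctions and copies of existing variables, so there is no
assembled circuit to verify.
The step that removes repetitions also bounds the element frequency,
for which~\cite{Zhu} needs a second theorem.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\caption{The parts of the proof in~\cite{Zhu} and their counterparts
here.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}
  >{\raggedright\arraybackslash}X
  >{\raggedright\arraybackslash}X@{}}
\toprule
In~\cite{Zhu} & Here\\
\midrule
Clause gadgets with private elements, and three cases by premise size
(Lemmas 3.1--3.4)
  & One list per clause and one rewriting rule
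    (Lemma~\ref{lem:local})\\[1mm]
Root gadget (Lemma 3.5) and separate wiring of negative clauses
  & $\bot$ is a variable, and all clauses are treated alike\\[1mm]
Completeness, soundness, uniqueness, and order (Lemmas 3.6--3.9)
  & Every step only adds definitions\\[1mm]
Distinctness of hyperedges (Lemma 3.10) and, later, bounded frequency
(Section 5.2)
  & Both result from removing the repetitions\\
\bottomrule
\end{tabularx}
\end{table}

The ingredients have clear precedents.
Lemma~\ref{lem:local}(b) and the case $k=1$ of
Lemma~\ref{lem:local}(a) are Zhu's disjunction and implication gadgets,
read in true-variable coordinates and with the private element
identified with the element it copies.
Our last step is a form of Zhu's incidence splitting, which is related
to the occurrence splitting of Tovey~\cite{Tovey}.
Naming subformulas by new variables goes back to
Tseitin~\cite{Tseitin}, and treating $\bot$ as a variable that implies
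all others is folklore.
Repeated variables are customary in constraint satisfaction, where
definitions with uniquely determined auxiliary variables have been
studied by Lagerkvist and Nordh~\cite{LN}.
What we add is the reading of a whole clause as one hyperedge and the
proof by rewriting that it permits.

The construction also helps with the two questions at the end
of~\cite{Zhu}.
They ask whether the enumeration lower bound holds for linear
three-uniform hypergraphs, and whether it holds for $(3,3)$-regular
Tanner graphs.
We show that it holds under both restrictions at once.
Comparable restrictions have been studied for the different problems
of finding a smallest stopping set~\cite{MM} or a smallest
codeword~\cite{JiaEtAl}.

Section~\ref{sec:prelim} contains the definitions.
Section~\ref{sec:representation} contains the entire proof of the
representation theorem.
Section~\ref{sec:consequences} derives the lower bound from a family
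of Horn formulas that is verified in Appendix~\ref{app:kss}, and
Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of~\cite{Zhu}.
All sets are finite, and an assignment is identified with its set of
true variables.

\subsection{Horn formulas and hypergraphs}

A \emph{normalized Horn CNF} $\Gamma$ on $X$ is a set of distinct
clauses $A\to b$, where $A\subseteq X$ and
$b\in(X\setminus A)\cup\{\bot\}$, and $\bot\notin X$.
The premise $A$ may be empty.
A set $M\subseteq X$ satisfies $A\to b$ unless $A\subseteq M$ and
$b\notin M$.
We write $\Mod(\Gamma)$ for the family of sets satisfying all clauses,
and $\False(\Gamma)$ for the family of their complements in $X$.
The size $\inc$ is $|X|+|\Gamma|$ plus the number of occurrences of
variables in clauses.

A hypergraph $\cH$ on $V$ is \emph{normalized} if its hyperedges are
distinct nonempty sets.
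Its size is $L(\cH)=|V|+|\cH|+\sum_{A\in\cH}|A|$.
The \emph{frequency} of an element is the number of hyperedges
containing it.
The largest frequency is $\Delta(\cH)$, and the largest size of a
hyperedge is $\rank(\cH)$.
We call $\cH$ \emph{linear} if any two hyperedges share at most one
element, that is, if its incidence graph (Tanner graph) has girth at
least six.

\subsection{Stopping sets and coatom enumeration}

A model of $\Phi_{\cH}$ is \emph{proper} if it differs from $V$, and a
maximal proper model is a \emph{coatom}.
A \emph{stopping set} is a set $S\subseteq V$ with $|A\cap S|\ne1$ for
all $A\in\cH$, and $\Stop(\cH)$ is the family of these sets.
The implications that $A$ contributes to~\eqref{eq:phi} are all
satisfied by $K\subseteq V$ if and only if $|A\setminus K|\ne1$.
Hence the stopping sets are the complements of the models.
The complements of the coatoms are the minimal nonempty stopping sets,
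which we call \emph{minimal stopping sets}.

The problem \HHEnum{} asks for all coatoms of a normalized hypergraph,
each written once as a bit vector.
An algorithm for it is \emph{output-polynomial} if its running time is
polynomial in the combined length of input and output.
Linear bounds refer to the unit-cost model and allow an additive
constant.

\section{A rank-three representation of Horn model posets}
\label{sec:representation}

We first express $\Gamma$ by hyperedges with repetitions, then shorten
them, and finally remove the repetitions.

\subsection{Hyperedges with repeated elements}

A \emph{check} is a list $[v_1,\ldots,v_k]$ of Boolean variables, not
necessarily distinct.
An assignment satisfies it unless exactly one of the $k$ entries is
false.
A hyperedge is thus a check without repetitions.
In particular, the hyperedge $\{u,v\}$ says that $u=v$.

\begin{lemma}\label{lem:local}
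\textup{(a)} For $k\ge0$, the check $[b,a_1,a_1,\ldots,a_k,a_k]$ is
equivalent to $\{a_1,\ldots,a_k\}\to b$.

\noindent
\textup{(b)} The checks $[x,y,z]$ and $[x,z,z]$ together are
equivalent to $z=x\wedge y$.
\end{lemma}

\begin{proof}
(a) A false $a_i$ gives two false entries.
So exactly one entry is false if and only if every $a_i$ is true and
$b$ is false.

(b) If $x$ is true, the second check holds and the first says that
$z=y$.
If $x$ is false, the second check says that $z$ is false, and then the
first holds.
\end{proof}

\subsection{Encoding a Horn CNF}

Let $\Gamma$ be a normalized Horn CNF on $X$.
Regard $\bot$ as one more variable, and put $X^+=X\cup\{\bot\}$.
The hypergraph $\cC(\Gamma)$ is built in three steps.

\begin{enumerate}
\item \emph{Double.}
  For each clause $\{a_1,\ldots,a_k\}\to b$ of $\Gamma$, write the
  check $[b,a_1,a_1,\ldots,a_k,a_k]$.
  For each $x\in X^+$, write the check $[x,\bot,\bot]$.

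\item \emph{Shorten.}
  While some check has more than three entries, take a new variable
  $z$ and replace that check according to the rule
  \[
    [\,\ldots,x,x,y,y\,]
    \quad\longmapsto\quad
    [\,\ldots,z,z\,],\quad[x,y,z],\quad[x,z,z].
  \]

\item \emph{Split.}
  Make every occurrence of a variable in a check a separate element,
  so that every check becomes a hyperedge.
  Join the occurrences of each variable by a path of two-element
  hyperedges, and identify the variable with its first occurrence.
\end{enumerate}

The rule in Step~2 always applies, because a check with more than
three entries consists of one entry followed by pairs of equal
entries.
Every $x\in X^+$ occurs in $[x,\bot,\bot]$, so the ground set
$U_\Gamma$ of $\cC(\Gamma)$ contains $X^+$.

For example, $\{a,b,c\}\to d$ is written as $[d,a,a,b,b,c,c]$.
Two rounds of Step~2 turn it into $[b,c,z]$, $[b,z,z]$, $[a,z,w]$,
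$[a,w,w]$, and $[d,w,w]$.
These say that $z=b\wedge c$, $w=a\wedge z$, and $w\to d$.

\subsection{The representation theorem}

The following statement is Theorem~3.11 of~\cite{Zhu}, with the
additional bound on $\Delta$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a normalized Horn CNF on $X$.
The hypergraph $\cC(\Gamma)$ is normalized, can be built in $O(\inc)$
time, and satisfies
\[
  \rank(\cC(\Gamma))\le3,\qquad
  \Delta(\cC(\Gamma))\le3,\qquad
  L(\cC(\Gamma))=O(\inc).
\]
There are inclusion-order isomorphisms
\[
  \widehat\eta_\Gamma\colon\Mod(\Gamma)\to
    \Mod(\Phi_{\cC(\Gamma)})\setminus\{U_\Gamma\},
  \qquad
  \eta_\Gamma\colon\False(\Gamma)\to
    \Stop(\cC(\Gamma))\setminus\{\varnothing\},
\]
and the inverse of each is intersection with $X$.
In particular, every model $M$ of $\Gamma$ equals $K\cap X$ for
exactly one proper model $K$ of $\Phi_{\cC(\Gamma)}$, and the maximal
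models of $\Gamma$ are in bijection with the coatoms.
On bit vectors, both maps and their inverses can be evaluated in
$O(\inc)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}(a), the checks of Step~1 express the clauses
of $\Gamma$ and the implications $\bot\to x$ for $x\in X^+$.
Their solutions with $\bot$ false are the models of $\Gamma$, and
their only solution with $\bot$ true is $X^+$.

Steps~2 and~3 only add definitions.
In Step~2, the checks $[x,y,z]$ and $[x,z,z]$ define $z=x\wedge y$ by
Lemma~\ref{lem:local}(b).
Given this definition, $[\ldots,z,z]$ and $[\ldots,x,x,y,y]$ express
the same implication by Lemma~\ref{lem:local}(a).
In Step~3, the paths define each new occurrence to equal its variable.
Given these definitions, each remaining hyperedge is equivalent to the
check from which it came.

For $N\subseteq X^+$, let $E(N)\subseteq U_\Gamma$ be the assignment
obtained from $N$ by evaluating the definitions in order.
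We have shown that
\[
  \Mod(\Phi_{\cC(\Gamma)})
  =\{E(M):M\in\Mod(\Gamma)\}\cup\{E(X^+)\}.
\]
By construction $E(N)\cap X^+=N$.
Since each definition is a conjunction or a copy, $E$ is monotone and
$E(X^+)=U_\Gamma$.
Hence $\widehat\eta_\Gamma(M):=E(M)$ and $K\mapsto K\cap X$ are
mutually inverse monotone maps between $\Mod(\Gamma)$ and the proper
models.
Taking complements on both sides gives the same statement for
$\eta_\Gamma(S):=U_\Gamma\setminus E(X\setminus S)$.

It remains to count.
Step~1 writes $\ell=O(\inc)$ entries.
A round of Step~2 takes constant time, shortens a long check by two
entries, and raises the total number of entries by four.
There are at most $\ell/2$ rounds, so $|U_\Gamma|\le3\ell$.
The hyperedges coming from checks partition $U_\Gamma$ into sets of
size one or three, and the others are the edges of disjoint paths.
Thus $\cC(\Gamma)$ is normalized, its rank and frequencies are at most
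three, and $L(\cC(\Gamma))\le7|U_\Gamma|$.
Step~3 is one scan that remembers the latest occurrence of each
variable, and evaluating $E$ takes constant time per element.
\end{proof}

Closing the paths into cycles gives a regular version, which is needed
only in Section~\ref{sec:consequences}.

\begin{corollary}\label{cor:regular}
Suppose that all premises of $\Gamma$ are nonempty.
Then all hyperedges of $\cC(\Gamma)$ have size two or three.
Moreover, Theorem~\ref{thm:main} also holds for a linear hypergraph
with hyperedges of these sizes in which every element has frequency
exactly three.
\end{corollary}

\begin{proof}
Only an empty premise produces a check with one entry, so all checks
have three entries after Step~2.
This proves the first claim.

For the second, write the list of checks three times before Step~3.
Join the occurrences of each variable by a cycle that visits the three
copies of the list in the order $1,2,3,\ldots,1,2,3$.
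The cycle forces the same equalities as a path, and the ground set
grows by a factor of three, so the proof of Theorem~\ref{thm:main}
still applies.
Each cycle has length at least three, so each element lies in one
triple and two distinct pairs.
The triples are disjoint, and no pair lies in a triple because its
ends belong to different copies.
Hence the hypergraph is linear.
\end{proof}

\section{Complexity consequences}\label{sec:consequences}

We now apply Corollary~\ref{cor:regular} to a hard family of Horn
formulas and then enlarge the two-element hyperedges to triples.

\subsection{A hard family of Horn formulas}

The following lemma is a variant of the reduction of Kavvadias,
Sideri, and Stavropoulos~\cite{KSS}.
Its proof is in Appendix~\ref{app:kss}.

\begin{lemma}\label{lem:kss}
From a CNF $F$ with $m\ge1$ clauses one can construct in polynomial
time a normalized Horn CNF $\Gamma_F$ with nonempty premises that has
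exactly $m$ maximal models if $F$ is unsatisfiable, and more than $m$
otherwise.
\end{lemma}

\subsection{Linear three-uniform hardness at exact frequency three}

We follow the scheme of~\cite[Section~5.4]{Zhu}.
Each pair receives a third element from a gadget that keeps this
element out of every minimal stopping set.
A different gadget is needed to retain linearity and regularity.

Let $P_1,P_2,P_3$ be the perfect matchings of the complete graph
$K_4$.
The hypergraph $\cW$ has as elements the six edges of $K_4$ and six
further elements $s_1,s_2,s_3,t_1,t_2,t_3$.
Its hyperedges are the four stars of $K_4$, each consisting of the
three edges at a vertex, the triple $\{t_1,t_2,t_3\}$, and the triples
\[
  P_i\cup\{s_i\},\qquad\{s_i,s_{i+1},t_i\}
  \qquad(i=1,2,3;\ s_4:=s_1).
\]
A star meets every other star and every $P_i$ in one edge, so $\cW$ is
linear.
Each $t_i$ has frequency two, and all other elements have frequency
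three.

\begin{lemma}\label{lem:gadget}
The hypergraph $\cW$ has exactly seven minimal stopping sets, and none
of them contains an element $t_i$.
\end{lemma}

\begin{proof}
Consider the three $4$-cycles of $K_4$ and the four sets
$T\cup\{s_1,s_2,s_3\}$, where $T$ is a triangle of $K_4$.
A cycle meets every star in zero or two edges.
A $4$-cycle is a union of two matchings $P_i$, whereas a triangle
meets each $P_i$ once.
So these seven sets are stopping sets, and they are pairwise
incomparable.
It suffices to show that every nonempty stopping set $S$ contains one
of them.

If $S$ contains some $t_i$, it contains some $s_j$, and if it contains
$s_j$, it meets $P_j$.
Hence the edges of $K_4$ in $S$ form a nonempty graph $G$.
Because of the stars, $G$ has no vertex of degree one, so it contains
a cycle.
If it contains a $4$-cycle, we are done.
Otherwise it contains a triangle $T$ and no other edge, since two
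edges at the fourth vertex would create a $4$-cycle.
Then $S$ meets each $P_i$ exactly once, which forces
$s_1,s_2,s_3\in S$.
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $\cH$ be a normalized linear hypergraph on $V$ whose hyperedges
have size two or three and whose elements all have frequency three.
Then $\cH$ has $3g$ two-element hyperedges for some integer $g$.
One can construct in polynomial time a linear three-uniform hypergraph
$\cH^\triangle$, with all frequencies equal to three, whose minimal
stopping sets are those of $\cH$ and exactly $7g$ others.
\end{proposition}

\begin{proof}
If $m_i$ hyperedges have size $i$, then $2m_2+3m_3=3|V|$, so $m_2=3g$.
Divide the pairs into $g$ groups of three.
For each group $e_1,e_2,e_3$, add a new copy of $\cW$ and replace
$e_i$ by $e_i\cup\{t_i\}$.
Each $t_i$ enters exactly one hyperedge outside its copy, so the
result is linear and three-uniform, and all frequencies are three.

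The seven minimal stopping sets of a copy avoid the $t_i$, so they are
stopping sets of $\cH^\triangle$.
Any stopping set of $\cH^\triangle$ that meets a copy does so in a
stopping set of that copy, and therefore contains one of the seven.
Hence these $7g$ sets are exactly the minimal stopping sets not
contained in $V$.
A subset of $V$ contains no new element, so it is a stopping set of
$\cH^\triangle$ if and only if it is one of $\cH$.
\end{proof}

\begin{theorem}\label{thm:hardness}
If \HHEnum{} has an output-polynomial algorithm on linear
three-uniform hypergraphs in which every element has frequency exactly
three, then $\mathsf P=\mathsf{NP}$.
\end{theorem}

\begin{proof}
Let $F$ be a CNF with $m\ge1$ clauses.
Apply Lemma~\ref{lem:kss}, Corollary~\ref{cor:regular}, and
Proposition~\ref{prop:uniform} in turn.
In polynomial time we obtain an integer $g$ and a hypergraph in the
stated class that has exactly $m+7g$ coatoms if and only if $F$ is
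unsatisfiable.
Run the assumed algorithm for as long as its time bound allows on this
input with $m+7g$ outputs.
This takes time polynomial in the length of $F$.
The algorithm halts within this time with exactly $m+7g$ outputs if
and only if $F$ is unsatisfiable.
Since CNF satisfiability is $\mathsf{NP}$-complete~\cite{Cook}, we
obtain $\mathsf P=\mathsf{NP}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A Horn clause is a hyperedge in which the premise is counted twice.
From this observation, Zhu's representation theorem follows by adding
definitions, and the hypergraph obtained has both rank and element
frequency at most three.
Assuming $\mathsf P\ne\mathsf{NP}$, the enumeration lower bound
extends to $(3,3)$-regular Tanner graphs of girth at least six.
The Tanner graph of $\cW$ contains $6$-cycles, and we have not settled
whether the bound holds for $(3,3)$-regular Tanner graphs of
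arbitrarily large girth.

\appendix

\section{A satisfiability version of the KSS family}\label{app:kss}

The construction below is that of~\cite{KSS}, as presented
in~\cite[Appendix~A]{Zhu}, adapted from one-in-three satisfiability to
ordinary satisfiability.

\begin{proof}[Proof of Lemma~\ref{lem:kss}]
View the clauses $C_1,\ldots,C_m$ of $F$ as sets of literals.
The variable set $X$ of $\Gamma_F$ consists of the two literals
$v,\bar v$ for each variable $v$ of $F$, together with new variables
$y_1,\ldots,y_m,z$.
The clauses are
\[
  \{v,\bar v\}\to z,\qquad
  \{y_i\}\to z,\qquad
  \{z,\lambda\}\to y_i,\qquad
  \{y_1,\ldots,y_m\}\to\bot,
\]
for all variables $v$ of $F$, all $i$, and all $\lambda\in C_i$.

The sets $T_i=X\setminus(C_i\cup\{y_i\})$ are models containing $z$,
and the variables $y_i$ make them pairwise incomparable.
Every model containing $z$ omits some $y_i$, hence omits all of $C_i$,
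and so lies in $T_i$.
Therefore $T_1,\ldots,T_m$ are maximal models, and there is a further
maximal model exactly when some model omitting $z$ lies in no $T_i$.

The models omitting $z$ are the sets of literals that contain no pair
$\{v,\bar v\}$.
Such a set lies in no $T_i$ if and only if it meets every $C_i$.
A set with both properties exists exactly when $F$ is satisfiable.
\end{proof}

\end{document}
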